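# Subsidy design beyond NP: exact complexity and near-optimal inapproximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central planner can use subsidies to keep selfish agents out of bad equilibria. Balcan, Pozzi and Sharma [BPS24] showed that five problems of this kind, in component maintenance and fair cost-sharing games, are NP-hard. This leaves room for good approximations, and for exact solution with a SAT solver. They also asked whether minimizing the Price of Anarchy in the maintenance game remains hard when the budget is a sum of money.

We determine the exact complexity of all five problems and answer this question. The maintenance problems are $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete, and the cost-sharing problems are $\Sigma_2^p$-complete. We also prove approximation gaps close to the largest possible. In an $n$-agent maintenance game, it is $\Sigma_2^p$-hard to tell whether tiny subsidies to $n^\epsilon$ agents make every equilibrium optimal, or whether arbitrary subsidies to any $n-n^\epsilon$ agents leave the Price of Anarchy above $2^n$. In a cost-sharing game, it is $\Sigma_2^p$-hard to tell whether an arbitrarily small budget gives Price of Anarchy $1$, or whether a small constant fraction of the optimal cost leaves it close to $n$.

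## 1 Introduction

When a system has many owners, their individually rational decisions can be collectively very poor. One operator may put off a repair because the system would fail anyway. A commuter may avoid a shared service because nobody else uses it. A public agency can remove such outcomes by covering part of the cost of selected actions, but it has to decide where its limited funds should go.

This decision is known to be NP-hard [BPS24]. An agency facing an NP-hard problem usually has two options. It can hand the problem to a SAT or integer programming solver, or it can spend somewhat more than necessary and accept a somewhat worse outcome. Does either option work for subsidy design? We show that in the worst case they fail even in combination, unless the polynomial hierarchy collapses.

**Games studied.** In the *component maintenance game* of [LBBP21], every agent owns a component that may be broken and decides whether to repair it. All agents suffer if the whole system fails. In the *fair cost-sharing game*, every agent picks one of her available actions, and the users of an action split its cost equally. The planner may want all equilibria to be optimal, no agent to be harmed by a public inspection, or the system to work in every equilibrium.

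**Summary of contributions.** We first replace each NP-hardness theorem of [BPS24] by a completeness theorem. The problems are defined in Section 2.

| Problem | [BPS24] | This paper |
|---|---|---|
| CMG-PoAS, count budget | NP-hard, W[2]-hard | $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete; coNP-hard for every fixed budget |
| CMG-PoAS, money budget | open | $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete |
| CIG-VoI, CMG-System | NP-hard | $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete |
| CSG-PoAS, CSG-VoI | NP-hard | $\Sigma_2^p$-complete |

In particular, the maintenance problems are hard for the entire polynomial hierarchy.

We then show that it is $\Sigma_2^p$-hard to improve much on the naive policy of paying for all or part of an optimal outcome. This holds even when a tiny subsidy would be enough for Price of Anarchy (PoA) equal to $1$.

- (a) In monotone maintenance games, the naive policy gives PoA $1$ using at most $n$ agents and a budget just above the optimal cost $\mathsf{OPT}$. With $n-n^\epsilon$ agents, or with budget $(1-n^{\epsilon-1})\mathsf{OPT}$, it is hard to reach even PoA $2^n$ (Theorem 3.1).
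- (b) In cost-sharing games, a budget of $\beta\cdot\mathsf{OPT}$ always gives PoA at most $\beta+(1-\beta)n$. For $0<\beta\le1/40$, it is hard to get below $(1-11\beta)n$ (Theorem 3.7).
- (c) Subsidizing $K$ actions always gives PoA at most $n/(K+1)$. For $K=n^\alpha$, it is hard to get below $n^{1-\alpha-\epsilon}$ (Theorem 3.8).

### 1.1 Related Work

**Subsidies in maintenance and cost-sharing games.** The closest work is [BPS24], whose models and decision problems we adopt. Its reductions are from vertex cover, dominating set and set cover. We know of no stronger hardness results for these problems. Buchbinder et al. [BLNO08] design dynamic, tax-financed subsidies for set cover games. For network design games, Augustine et al. [ACFK15] make a given network *one* of the equilibria at minimum subsidy by linear programming, and they show that the all-or-nothing variant is inapproximable. Our goals concern *all* equilibria. Our subsidies often work without being paid in the final equilibrium, an idea familiar from $k$-implementation [MT04].

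**Incentive design above NP.** Hardness for the second level of the polynomial hierarchy is known for taxes and contracts in Boolean games [WEKL13, HGW23], for subsidies in concurrent games [GNPW19], and for Stackelberg pricing [GHRW25]. In those models, a single player may have exponentially many strategies. Here every agent has an explicit list of actions, and pure equilibria always exist.

**Techniques.** Umans [Uma99] used dispersers to prove polynomial inapproximability for $\Sigma_2^p$ minimization problems. In a similar spirit, we use a code for memories with stuck cells [KT74, GS12]. Our code must also survive a deletion, and we build it from the stepping-up coloring of Ramsey theory [EHR65]. We make arbitrary circuits monotone by the idea behind slice functions [Ber82]. Our cost-sharing games adapt the textbook reduction from satisfiability to exact cover.

## 2 Formal notation, setup and baseline guarantees

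There are $n$ agents, and NE means pure Nash equilibrium. Input numbers are rationals written in binary. We write $|x|$ for the number of ones in a bit string $x$.

*Component maintenance game (CMG).* Component $i$ works with probability $p_i$, independently of the others. It is *uncertain* if $0<p_i<1$. Agent $i$ either does nothing ($s_i=0$) or repairs ($s_i=1$) at cost $C_i$, in which case her component surely works. A Boolean circuit $\phi$ maps the component states to the system state. Let $\Phi(s)$ be the probability that the system works under the profile $s$. Agent $i$ has cost $C_is_i+1-\Phi(s)$. The game is *monotone* if $\phi$ computes a monotone function.

*Fair cost-sharing game (CSG).* Every action $a$ has a cost $c(a)\ge0$ and a set of agents to whom it is available. Every agent picks one action. If $j$ agents pick $a$, each pays $c(a)/j$. An action cost may be random, with an explicitly listed finite distribution, in which case agents use its mean.

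**Definition 1 (Subsidy scheme).** A scheme is a non-negative vector $\sigma$. In a CMG it replaces each $C_i$ by the *net cost* $C_i-\sigma_i$. In a CSG it replaces each $c(a)$ by $c(a)-\sigma_a$. Net costs may be negative. A *count budget* bounds the number $\|\sigma\|_0$ of non-zero entries. A *money budget* bounds the total allocation $\|\sigma\|_1$.

These are the schemes used in the reductions of [BPS24]. The general definition there also allows subsidies that depend on the whole profile, which we do not treat.

An NE exists under every scheme. For a CSG this is Rosenthal's theorem on congestion games [Ros73]. In a CMG, a unilateral deviation changes the deviator's cost by exactly the change in the potential
$$\Psi_\sigma(s)=\sum_i(C_i-\sigma_i)s_i-\Phi(s).$$

**Definition 2 (Price of Anarchy under subsidy).** The social cost of a profile is the sum of the agents' unsubsidized costs. Equivalently, it is their subsidized costs plus the subsidy paid. Its minimum is $\mathsf{OPT}$. The quantity $\mathrm{PoA}(\sigma)$ is the largest social cost of an NE under $\sigma$, divided by $\mathsf{OPT}$. We read $\mathrm{PoA}(\sigma)=1$ as saying that every NE is optimal.

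**Definition 3 (Value of Information).** Suppose that the state of a designated component, or the cost of a designated action, is revealed to everyone. The *Value of Information* (VoI) of an agent is her cost in a prior NE minus her cost in a posterior NE. A scheme *ensures non-negative VoI* if this difference is non-negative for all agents, inspection outcomes and choices of the two equilibria.

### 2.1 Decision problems and upper bounds

Each problem gives a game and a budget, and asks whether some scheme within the budget achieves a goal.

- **CMG-PoAS, CSG-PoAS:** $\mathrm{PoA}(\sigma)=1$. These have a count budget in [BPS24], and we treat both kinds of budget.
- **CIG-VoI** (component inspection), **CSG-VoI:** non-negative VoI, with a money budget.
- **CMG-System:** $\Phi(s)=1$ in every NE $s$, with a money budget.

For a circuit $\psi(x,y,z)$ with $x\in\{0,1\}^k$, $y\in\{0,1\}^m$ and $z\in\{0,1\}^q$, let $P(x,y)=\Pr_z[\psi(x,y,z)=1]$ for uniform $z$. We reduce from the question
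$$\exists x\ \forall y:\quad P(x,y)>1/2. \tag{1}$$
It is complete for the class $\exists\forall\mathsf{PP}$, obtained by applying polynomially bounded quantifiers to $\mathsf{PP}$ predicates. This class equals $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$ [Tor91] and contains the polynomial hierarchy [Tod91]. For $q=0$ we have $P\in\{0,1\}$, and (1) is $\Sigma_2^p$-complete even if $\psi$ is the negation of a 3-CNF formula [Sto76, Wra76].

**Lemma 2.1.** *All the maintenance problems above lie in $\exists\forall\mathsf{PP}$. They lie in $\Sigma_2^p$ when $O(\log n)$ components are uncertain. All the cost-sharing problems lie in $\Sigma_2^p$.*

### 2.2 What subsidy can always achieve

The following guarantees are the benchmarks for our lower bounds. The proposition and Lemma 2.1 are proved in Appendix A.

**Proposition 2.2.**

1. *In a monotone CMG with non-negative repair costs, any money budget above $\mathsf{OPT}$ suffices for $\mathrm{PoA}(\sigma)=1$.*
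2. *In a CSG, money budget $\beta\cdot\mathsf{OPT}$ with $\beta\in[0,1]$ suffices for $\mathrm{PoA}(\sigma)\le\beta+(1-\beta)n$. Count budget $K<n$ suffices for $\mathrm{PoA}(\sigma)\le n/(K+1)$.*

## 3 Computational Hardness of Subsidy Design

In each reduction, the subsidy selects $x$, and a bad equilibrium encodes a counterexample $y$. The main difficulty is to keep this equilibrium in place when the planner has far more resources than are needed to select $x$.

### 3.1 Price of Anarchy under Subsidy

**Component maintenance game.** One construction gives both of the following theorems.

**Theorem 3.1.** *Fix a rational $\epsilon\in(0,1/2)$. For monotone CMGs with positive repair costs and at most $\log_2n+3$ uncertain components, it is $\Sigma_2^p$-hard to distinguish the following cases.*

- *YES: some $\sigma$ with $\|\sigma\|_0\le n^\epsilon$ and $\|\sigma\|_1\le2^{-n}\,\mathsf{OPT}$ has $\mathrm{PoA}(\sigma)=1$.*
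- *NO: every $\sigma$ with $\|\sigma\|_0\le n-n^\epsilon$ or $\|\sigma\|_1\le(1-n^{\epsilon-1})\,\mathsf{OPT}$ has $\mathrm{PoA}(\sigma)>2^n$.*

*On these games, CMG-PoAS is therefore $\Sigma_2^p$-complete for either kind of budget.*

**Theorem 3.2.** *CMG-PoAS is $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete for either kind of budget, even on monotone games.*

The idea is to have many *workers*, each of whom normally gains from repairing. Progress stalls only when the set of non-repairing workers spells out a counterexample. The planner can force most workers to repair, so any small group of remaining workers must be able to spell out any string. The next lemma, proved in Appendix B, provides this.

**Lemma 3.3.** *Let $N=2^\ell$ with $\ell\ge2$, let $m\ge1$, and put $t=4m$ and $h=m(\ell^2+1)$. There is a polynomial-time map $\mathrm{dec}$ from $(t-1)$-subsets of $\{0,\dots,N-1\}$ to $\{0,1\}^m$ with the following property. For every $A\subseteq\{0,\dots,N-1\}$ with $|A|\ge h$ and every $y$, some $t$-subset $Z\subseteq A$ satisfies $\mathrm{dec}(Z\setminus\{j\})=y$ for all $j\in Z$.*

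We call such a set $Z$ a *codeword* for $y$.

*The game.* Given $\psi$ with $m\ge1$, take a polynomially bounded $N=2^\ell\ge h+k+q$ with $\ell\ge2$. There are $n=N+k+q+\ell+3$ agents. Put
$$\delta=\frac{2^{-n}}{2N},\qquad \eta=4^{-n}\delta,\qquad \mu=2^{-q-2}\delta,\qquad c_0=\frac\delta2+\mu.$$

| Agents | Component states | Probability of working | Repair cost |
|---|---|---|---|
| $N$ workers, numbered from $0$ | $w$ | $0$ | $c_0$ |
| $k$ selectors | $x$ | $0$ | $\delta+\eta$ |
| $q$ test coins | $z$ | $1/2$ | $n$ |
| $\ell+1$ threshold coins | bits of $r\in\{0,\dots,2N-1\}$ | $1/2$ | $n$ |
| one gate coin | $g$ | $2^{-n}$ | $n$ |
| one idle coin | ignored by $\phi$ | $1/2$ | $n$ |

For workers and selectors, the component state equals the action. Let $Z=\{j:w_j=0\}$. Set $\tau=1$ if $|Z|=t-1$ and $\psi(x,\mathrm{dec}(Z),z)=0$, and set $\tau=0$ otherwise. Define
$$L=|w|+|x|+|z|-\tau,\qquad \phi=[Z=\emptyset]\ \vee\ \bigl(g\wedge[L+r\ge2N]\bigr).$$
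Switching on a bit of $(w,x,z)$ raises $|w|+|x|+|z|$ by one and changes $\tau$ by at most one. Hence $L$ and $\phi$ are monotone.

Since $0\le L\le2N$, we have $\Pr_r[L+r\ge2N]=L/(2N)$. So if $Z\ne\emptyset$ and no coin is repaired, then
$$\Phi=\delta\left(N-|Z|+|x|+\frac q2\right)-\begin{cases}\delta\,\bigl(1-P(x,\mathrm{dec}(Z))\bigr)&\text{if }|Z|=t-1,\\0&\text{otherwise.}\end{cases}\tag{2}$$
Note that $c_0<\delta$. Since $P$ is a multiple of $2^{-q}$, the inequality $P>1/2$ implies $\delta P>c_0$.

Let $s^\star$ be the profile in which exactly the workers repair. Its social cost is $Nc_0<2^{-n}$, and every other profile with $Z=\emptyset$ costs more. Call a profile *stalled* if $Z\neq\emptyset$. In a stalled profile, either the gate coin is repaired or $\Phi\le2^{-n}$, so the social cost is at least $n-1$. Therefore
$$\mathsf{OPT}=Nc_0,\qquad\text{and a stalled NE under }\sigma\text{ implies }\mathrm{PoA}(\sigma)>2^n.\tag{3}$$

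**Lemma 3.4.** *Suppose that $P(x^\star,y)>1/2$ for all $y$. Let $\sigma$ give $2\eta$ to each selector $i$ with $x^\star_i=1$, and nothing to anyone else. Then $s^\star$ is the only NE, and $\|\sigma\|_1\le2^{-n}\mu\le2^{-n}\mathsf{OPT}$.*

*Proof.* The bound on $\|\sigma\|_1\le 2k\eta$ follows from $2k\cdot2^{q+2}\le2^n$. Consider any NE. No coin is repaired, because a repair costs $n$ and gains at most $1$.

Suppose that $Z\ne\emptyset$ and $|Z|\ne t$. By repairing, a worker in $Z$ raises $\Phi$ by at least $\delta>c_0$. This follows from (2) if $|Z|>1$, and from the jump to $\Phi=1$ if $|Z|=1$. So this case is impossible.

Suppose that $|Z|=t$. By (2), each selector's repair contributes exactly $\delta$ to $\Phi$. Its net cost is $\delta-\eta$ if $x_i^\star=1$ and $\delta+\eta$ otherwise, so $x=x^\star$. A worker $j\in Z$ then gains $\delta P(x^\star,\mathrm{dec}(Z\setminus\{j\}))>c_0$ by repairing. This case is also impossible.

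Thus $Z=\emptyset$. The selectors now have no effect on $\Phi$ and have positive net costs, so none of them repairs. An NE exists, and it must be $s^\star$. $\square$

The next lemma handles money budgets.

**Lemma 3.5.** *Suppose that for every $x$ some $y$ has $P(x,y)\le p$. Suppose that $\sigma$ gives at most $1$ to each coin, and that at least $h$ workers each receive at most $c_0-\delta p$. Then there is a stalled NE in which no coin is repaired.*

*Proof.* Let selector $i$ repair exactly when $\sigma_i\ge\eta$. This defines $x$. Choose $y$ with $P(x,y)\le p$, and let $Z$ be a codeword for $y$ among the $h$ workers in the hypothesis. All other workers repair, and no coin does.

We check deviations using (2). A selector's repair contributes exactly $\delta$, so each selector is best responding. A repairing worker would lose $\delta>c_0$ by stopping. A worker in $Z$ would gain $\delta P(x,y)\le\delta p$ by repairing, which is at most her net cost. Each coin has net cost at least $n-1\ge1$. $\square$

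Under a count budget, the planner may also pay for coins to be repaired, and then (2) fails. We use the potential instead.

**Lemma 3.6.** *Let $A$ be the set of workers that $\sigma$ does not subsidize, and suppose that $|A|\ge h$. Let $\mathcal R$ be the set of profiles with $|Z\cap A|\ge t$. Suppose that some minimizer of $\Psi_\sigma$ on $\mathcal R$ has a selector profile $x$ with $P(x,y)=0$ for some $y$. Then there is a stalled NE.*

*Proof.* If $|Z|\ge t$, then $\tau=0$. On such profiles, whatever the coins do, $\Phi$ depends on the workers only through $|Z|$ and on the selectors only through $|x|$.

Let $s$ be the given minimizer. No deviation that stays in $\mathcal R$ is profitable. A deviation leaves $\mathcal R$ only if $|Z\cap A|=t$ and some $i\in Z\cap A$ repairs. So we may assume $|Z\cap A|=t$.

*Case 1: there is a worker $j\in Z\setminus A$.* Then $|Z|-1\ge t$, so a repair by $i\in Z\cap A$ raises $\Phi$ by exactly as much as a repair by $j$. The latter stays in $\mathcal R$ and is therefore unprofitable. The net cost of $i$ is at least that of $j$. Hence $s$ is an NE.

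*Case 2: $Z\subseteq A$.* Replace $Z$ by a codeword for $y$ inside $A$. All workers in $A$ have the same net cost, so the new profile also minimizes $\Psi_\sigma$ on $\mathcal R$. Now let a worker in the codeword repair. Then $|w|$ rises by one. Since $\psi(x,y,z)=0$ for every $z$, the value of $\tau$ also rises by one, whatever the coin states are. So $L$ and $\Phi$ are unchanged, and the repair is unprofitable. The new profile is an NE. $\square$

*Proof of Theorem 3.1.* Take an instance of (1) with $q=0$. Choose $N$, polynomial in $k+m$, such that $h+k+\ell+3\le N^\epsilon/2$. Then $n\le2N$, and $\ell+3$ components are uncertain. If (1) holds, Lemma 3.4 gives the YES case.

Otherwise, every $x$ has a $y$ with $P(x,y)=0$. If $\|\sigma\|_0\le n-n^\epsilon$, then at least $n^\epsilon-(k+\ell+3)\ge h$ workers are unsubsidized, and Lemma 3.6 applies.

If instead $\|\sigma\|_1\le(1-n^{\epsilon-1})Nc_0$, then $\|\sigma\|_1\le(N-h)c_0<1$, because $Nn^{\epsilon-1}\ge n^\epsilon/2\ge h$. So at least $h$ workers receive at most $c_0$, and Lemma 3.5 applies with $p=0$.

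In both cases (3) gives $\mathrm{PoA}(\sigma)>2^n$. Membership in $\Sigma_2^p$ is Lemma 2.1. $\square$

*Proof of Theorem 3.2.* Membership is Lemma 2.1. For hardness we reduce from (1) with arbitrary $q$.

*Money budget.* Use the game above with budget $\mu$. If (1) holds, apply Lemma 3.4. Otherwise, Lemma 3.5 applies with $p=1/2$ to every scheme within the budget, because $c_0-\delta/2=\mu$.

*Count budget.* Assume $k\ge1$. Call $x'\in\{0,1\}^{4k}$ *valid* if $x'=(x,x,\bar x,\bar x)$ for some $x$. Valid strings have weight $2k$ and pairwise Hamming distance at least $4$. Let $\psi'(x',y,z)=\psi(x,y,z)$ for valid $x'$, and let $\psi'=0$ for invalid $x'$. Build the game for $\psi'$ and set the budget to $2k$. If (1) holds, apply Lemma 3.4.

Suppose that (1) fails and $\|\sigma\|_0\le2k$. If only selectors are subsidized, Lemma 3.5 applies with $p=1/2$. Otherwise, at most $2k-1$ selectors are subsidized. At least $N-2k\ge h$ workers are unsubsidized, so we can take a minimizer of $\Psi_\sigma$ on $\mathcal R$.

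If its selector profile is valid, then one of its $2k$ repairing selectors is unsubsidized, and so is one of its $2k$ non-repairing selectors. Exchanging their actions preserves $\Psi_\sigma$. It also gives a string at distance $2$ from a valid one, which is invalid. So some minimizer has an invalid selector profile, on which $\psi'$ vanishes. Lemma 3.6 and (3) finish the proof. $\square$

We add two remarks. First, taking $k=0$ in the proof of Theorem 3.1 gives a reduction from tautology in which the YES scheme is zero. So CMG-PoAS is coNP-hard for every fixed count budget $B$. Unless $\mathsf P=\mathsf{NP}$, this rules out even algorithms that run in polynomial time for each fixed $B$, which W[2]-hardness does not. Second, the exact problem with a count budget remains $\Sigma_2^p$-complete with no uncertainty at all (Proposition B.1).

**Cost-sharing game.** Here the two kinds of budget need different constructions.

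**Theorem 3.7.** *Fix a rational $\beta\in(0,1/40]$. For CSGs, it is $\Sigma_2^p$-hard to distinguish the following cases.*

- *YES: for every $B>0$, some $\sigma$ with $\|\sigma\|_1\le B$ has $\mathrm{PoA}(\sigma)=1$.*
- *NO: every $\sigma$ that gives at most $\beta\cdot\mathsf{OPT}$ to each action has $\mathrm{PoA}(\sigma)\ge(1-11\beta)n$.*

**Theorem 3.8.** *Fix rationals $\alpha\in(0,1)$ and $0<\epsilon<\min\{\alpha,1-\alpha\}$. For CSGs, it is $\Sigma_2^p$-hard to distinguish the following cases.*

- *YES: some $\sigma$ with $\|\sigma\|_0\le n^\epsilon$ has $\mathrm{PoA}(\sigma)=1$.*
- *NO: every $\sigma$ with $\|\sigma\|_0\le n^\alpha$ has $\mathrm{PoA}(\sigma)\ge n^{1-\alpha-\epsilon}$.*

Together with Lemma 2.1, these theorems show that CSG-PoAS is $\Sigma_2^p$-complete for either kind of budget.

Both proofs start from a CNF formula $F(x,y)$ and ask whether some $x^\star\in\{0,1\}^k$ makes $F(x^\star,\cdot)$ unsatisfiable. We may assume that clauses have at most three literals and that each literal occurs once or twice. To arrange this, delete unused variables and replace the occurrences of each variable $u$ by fresh $y$-variables $u_1,\dots,u_r$. Then add the cycle of implications $u\to u_1\to\dots\to u_r\to u$.

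We encode $F$ as an exact cover problem. The following lemma is proved in Appendix B.

**Lemma 3.9.** *From $F$ one can compute in polynomial time a set $U$ containing distinct elements $v_i^0,v_i^1$ for $i\in[k]$, called ports, and a family $\mathcal F$ of subsets of $U$ of sizes $2$ to $4$, with the following property. For any set $Q$ of ports, $U\setminus Q$ can be partitioned into members of $\mathcal F$ if and only if $F$ has a satisfying assignment $(x,y)$ with $v_i^{x_i}\in Q$ for all $i$.*

For Theorem 3.7, we add a cheap common action that attracts everybody once anybody uses it. It stays unused only if the agents form an exact cover. The planner selects $x$ by breaking ties.

*Proof of Theorem 3.7.* Put $\lambda=\lfloor1/(3\beta)\rfloor\ge13$ and $\pi(j)=(\lambda-1)/(\lambda+j)$. Then
$$\pi(0)\le1-\beta,\qquad \pi(\tfrac52)>\max\{\tfrac34,\,1-11\beta\},\qquad \pi(j)-\pi(j+\tfrac12)\ge\beta\quad(0\le j\le2).\tag{4}$$
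For the last inequality, the difference is at least $\frac{\lambda-1}{2(\lambda+2)(\lambda+5/2)}$, which is at least $\frac1{3\lambda}$ for $\lambda\ge13$.

The agents are the elements of $U$ and, for each $i\in[k]$, four agents $d_i,e_i,u_i^0,u_i^1$ and $2\lambda$ *anchors*. The actions are as follows, for $i\in[k]$ and $b\in\{0,1\}$.

| Action | Available to | Cost |
|---|---|---|
| $M$ | everyone | $1$ |
| $S\in\mathcal F$ | the elements of $S$ | $\lvert S\rvert\,\pi(3/2)$ |
| $Y_i^b$ | $v_i^b,\ u_i^{1-b}$ | $2\pi(3/2)$ |
| $E_i^b$ | $u_i^b,\ e_i$ | $2\pi(5/2)$ |
| $X_i^b$ | $d_i,\ u_i^b$, and its own $\lambda$ anchors | $\lambda-1$ |

Call the actions in the middle three rows *small*. Call an action *full* if it is used by everyone to whom it is available. Before subsidy, any user of an action other than $M$ pays at least $\pi(5/2)$. The optimum puts everyone on $M$, and $\mathsf{OPT}=1$.

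*Suppose that $F(x^\star,\cdot)$ is unsatisfiable.* Give an arbitrarily small amount $\xi\in(0,1/4]$ to each $X_i^{x_i^\star}$. Users of actions other than $M$ still pay more than $1/2$. Hence, in an NE where someone uses $M$, everyone does.

Assume for contradiction that $M$ is unused in some NE. Then nobody pays more than $1$. A user of a small action that is not full pays at least $\frac43\pi(5/2)>1$, so all small actions in use are full.

Let $Q$ be the set of ports that use $Y$-actions. The members of $\mathcal F$ in use partition $U\setminus Q$. By Lemma 3.9, some satisfying assignment $(x,y)$ has $v_i^{x_i}\in Q$ for all $i$. Since $x\ne x^\star$, there is an $i$ with $v_i^{1-b}\in Q$, where $b=x_i^\star$.

Thus $Y_i^{1-b}$ is full, and $u_i^b$ pays $\pi(3/2)$ there. Agent $e_i$ uses a full $E$-action, which must be $E_i^{1-b}$. So neither $u_i^0$ nor $u_i^1$ uses an $X$-action. Apart from $d_i$, both $X_i^0$ and $X_i^1$ have exactly $\lambda$ users, and therefore $d_i$ uses the subsidized action $X_i^b$. But then $u_i^b$ could join $X_i^b$ and pay less than $\pi(2)<\pi(3/2)$, a contradiction. The optimum is therefore the only NE.

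*Suppose that $F(x,\cdot)$ is satisfiable for every $x$.* Let $\sigma_a\le\beta$ for all $a$. Choose each $x_i$ so that $X_i^{x_i}$ receives at least as much subsidy as $X_i^{1-x_i}$. Put the agents of $U\setminus\{v_i^{x_i}:i\in[k]\}$ on a partition given by Lemma 3.9. For each $i$, with $b=x_i$, make $Y_i^b$ and $E_i^b$ full and put $d_i$ on $X_i^b$. Every anchor uses her own $X$-action.

Agent $d_i$ does not prefer $X_i^{1-b}$, by the choice of $x_i$. The subsidy lowers any price by at most $\beta$. So it suffices to check that every other deviation raises the unsubsidized price by at least $\beta$. We use (4).

- All current prices are at most $\pi(0)\le1-\beta$, while $M$ costs $1$.
- Any small action that an agent could move to is unused, and so costs her more than $3/2$.
- Agent $u_i^b$ pays $\pi(5/2)$ and would pay $\pi(2)$ on $X_i^b$.
- Agent $u_i^{1-b}$ pays $\pi(3/2)$ and would pay $\pi(1)$ on $X_i^{1-b}$.

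The profile is thus an NE, and its social cost is at least $n\,\pi(5/2)\ge(1-11\beta)n$. $\square$

With a count budget, the planner could simply pay for $M$. We therefore use many copies of the exact cover instance, all tied to a single choice of $x$.

*Proof of Theorem 3.8.* Let $K,W$ be positive integers to be fixed later, and put $\Lambda=2K+1$. The game has $2K$ *districts*. The agents of a district are a copy of $U$ and $W$ extra agents. The district has the following actions:

- each $S\in\mathcal F$, available to its elements, at cost $|S|$;
- one action for the extra agents, at cost $W$;
- one *common* action for the whole district, at cost $1$.

For each $i\in[k]$ there are also two actions $X_i^0,X_i^1$ of cost $\Lambda$, and $2\Lambda$ *voters* who can use only these two. The action $X_i^b$ is also available to the port $v_i^b$ of every district.

Every profile uses an $X$-action for each $i$ and some action of each district. One $X$-action for each $i$, together with the common actions, serves everyone. Hence $\mathsf{OPT}=k\Lambda+2K\le(3k+2)K$.

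*Suppose that $F(x^\star,\cdot)$ is unsatisfiable.* Give $\Lambda$ to each $X_i^{x_i^\star}$. In any NE, these free actions are full. The action $X_i^{1-x_i^\star}$ then has at most $2K$ users, all of them ports. Each would pay more than $1$ and prefer her common action, so $X_i^{1-x_i^\star}$ is unused.

Suppose that the common action of some district is unused. Its agents pay at most $1$, so its members of $\mathcal F$ in use are full. They partition $U\setminus\{v_i^{x_i^\star}:i\in[k]\}$, which contradicts Lemma 3.9. Hence every common action is used. Joining it costs at most $1/2$, while every other district action costs each user at least $1$. So no other district action is used, and the NE is optimal.

*Suppose that $F(x,\cdot)$ is satisfiable for every $x$.* Let $\|\sigma\|_0\le K$. At least $K$ districts are *untouched*, meaning that none of their own actions is subsidized.

Form an auxiliary subsidized game as follows. In each untouched district, delete all district actions and all agents except the ports, and give each port a private action of cost $1$. Take an NE of this congestion game. For each $i$, some action $X_i^{x_i}$ is used by at least $\Lambda$ voters. A port that uses it pays at most $\Lambda/(\Lambda+1)<1$. So in each untouched district, the set $Q$ of ports on $X$-actions contains every $v_i^{x_i}$.

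Return to the original game. In each untouched district, put $U\setminus Q$ on a partition given by Lemma 3.9, and put the extra agents on their own action. Everyone else keeps her auxiliary action.

The loads on $X$-actions and in touched districts are unchanged. In an untouched district, agents outside $Q$ pay exactly $1$ and agents in $Q$ pay at most $1$. Any district action that such an agent could move to is unused and costs at least $1$. Moves to $X$-actions were already unprofitable in the auxiliary game. So this profile is an NE. Its social cost is at least $KW$, which gives $\mathrm{PoA}(\sigma)\ge W/(3k+2)$.

Finally, let $\nu$ be a sufficiently large polynomial in the size of $F$, and set $K=\lceil\nu^\alpha\rceil$ and $W=\lfloor\nu^{1-\alpha}/8\rfloor$. Then
$$\nu^\alpha\le n\le2K(|U|+W+3k)\le\nu.$$
It follows that $n^\alpha\le K$, that $k\le n^\epsilon$, and that $W/(3k+2)\ge n^{1-\alpha-\epsilon}$. $\square$

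In the games of Theorems 3.1, 3.7 and 3.8, the PoA of a given scheme can be computed with an NP oracle. Suppose that a polynomial-time algorithm with such an oracle could, on every YES instance, find a scheme that refutes the NO condition. Then $\Sigma_2^p=\mathsf P^{\mathsf{NP}}$, and the polynomial hierarchy would collapse. This is the precise meaning of claims (a)–(c) in the introduction.

### 3.2 Value of Information

In the YES instances above, the NE is unique. In the NO instances with a money budget, a good and a bad NE coexist. Following [BPS24], we turn this into a statement about VoI by inspecting an item that does not affect the equilibria.

**Theorem 3.10.** *CIG-VoI is $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete, and CSG-VoI is $\Sigma_2^p$-complete. For the goal of non-negative VoI, it is also $\Sigma_2^p$-hard to distinguish:*

1. *in the games of Theorem 3.1, whether budget $2^{-n}\mathsf{OPT}$ suffices or budget $(1-n^{\epsilon-1})\mathsf{OPT}$ does not;*
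2. *in CSGs, whether every positive budget suffices or budget $\mathsf{OPT}/40$ does not.*

*Proof.* Membership is Lemma 2.1. For maintenance games, use the money-budget reductions of Theorems 3.1 and 3.2, and inspect the idle coin. The prior and posterior games have the same costs. In the YES case, the NE is unique by Lemma 3.4, so every VoI is zero.

In the NO case, Lemma 3.5 gives a posterior NE in which a worker in $Z$ pays at least $1-2^{-n}$. There is also a prior NE in which all workers repair, no coin repairs, and exactly the selectors with negative net cost repair. There the same worker pays at most $c_0$, so her VoI is negative.

For cost-sharing games, use the game of Theorem 3.7 with $\beta=1/40$. Give one agent an extra action whose cost is $3$ or $5$ with equal probability, and inspect that action. With budget at most $\beta$, it is always worse than $M$, so the equilibria are unchanged. In the YES case, the NE is unique and every VoI is zero.

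In the NO case, the profile with everyone on $M$ is an NE in which each agent pays at most $1/n$. In the NE constructed in the proof of Theorem 3.7, each agent pays more than $3/4-\beta$. Taking these as the prior and posterior equilibria gives negative VoI. $\square$

### 3.3 Keeping the system working in every NE

**Theorem 3.11.** *CMG-System is $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete. In the games of Theorem 3.1, it is $\Sigma_2^p$-hard to distinguish whether budget $2^{-n}\mathsf{OPT}$ can ensure $\Phi=1$ in every NE, or every scheme within budget $(1-n^{\epsilon-1})\mathsf{OPT}$ admits an NE with $\Phi\le2^{-n}$.*

*Proof.* Use the same money-budget reductions. In the YES case, the only NE is $s^\star$, and $\Phi(s^\star)=1$. In the NO case, Lemma 3.5 gives a stalled NE with an unrepaired gate coin, so $\Phi\le2^{-n}$. Membership is Lemma 2.1. $\square$

## 4 Discussion

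The requirement that every equilibrium be good places subsidy design at the second level of the polynomial hierarchy. Uncertain component states add a layer of counting on top of this. Our gaps also constrain the data-driven approach of [BPS24]. A distribution may be concentrated on a single game, so they apply to any efficient learner that must respect a budget, although few samples suffice statistically.

Some questions remain. Our maintenance games use general monotone system functions, and the factors $2^{\pm n}$ use numbers with $O(n)$ bits. It would be useful to know what is possible for structured systems, such as series-parallel ones. For cost-sharing games, we have not closed the gap between $(1-11\beta)n$ and $\beta+(1-\beta)n$. One could also charge the budget only for subsidy that is paid in equilibrium, a model that our money-budget lower bounds do not cover.

## References

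- [ACFK15] J. Augustine, I. Caragiannis, A. Fanelli, C. Kalaitzis. Enforcing efficient equilibria in network design games via subsidies. *Algorithmica*, 2015.
- [Ber82] S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
- [BLNO08] N. Buchbinder, L. Lewin-Eytan, J. Naor, A. Orda. Non-cooperative cost sharing games via subsidies. *SAGT*, 2008.
- [BPS24] M.-F. Balcan, M. Pozzi, D. Sharma. Subsidy design for better social outcomes. arXiv:2409.03129, 2024.
- [EHR65] P. Erdős, A. Hajnal, R. Rado. Partition relations for cardinal numbers. *Acta Math. Acad. Sci. Hungar.*, 1965.
- [FR96] L. Fortnow, N. Reingold. PP is closed under truth-table reductions. *Information and Computation*, 1996.
- [GHRW25] C. Grüne, D. Henke, E. Rotenberg, L. Wulf. The complexity of Stackelberg pricing games. arXiv:2511.05700, 2025.
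- [GNPW19] J. Gutierrez, M. Najib, G. Perelli, M. Wooldridge. Equilibrium design for concurrent games. *CONCUR*, 2019.
- [GS12] A. Gabizon, R. Shaltiel. Invertible zero-error dispersers and defective memory with stuck-at errors. *RANDOM*, 2012.
- [HGW23] D. Hyland, J. Gutierrez, M. Wooldridge. Principal-agent Boolean games. arXiv:2305.10334, 2023.
- [KT74] A. Kuznetsov, B. Tsybakov. Coding in a memory with defective cells. *Problemy Peredachi Informatsii*, 1974.
- [LBBP21] C. Lin, M.-F. Balcan, A. Blum, M. Pozzi. Multi-agent value of information for components' inspections. *ICOSSAR*, 2021.
- [MT04] D. Monderer, M. Tennenholtz. K-implementation. *JAIR*, 2004.
- [Ros73] R. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *Int. J. Game Theory*, 1973.
- [Sto76] L. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 1976.
- [Tod91] S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM J. Computing*, 1991.
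- [Tor91] J. Torán. Complexity classes defined by counting quantifiers. *J. ACM*, 1991.
- [Uma99] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.
- [WEKL13] M. Wooldridge, U. Endriss, S. Kraus, J. Lang. Incentive engineering for Boolean games. *Artificial Intelligence*, 2013.
- [Wra76] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 1976.

## Appendix A: Proofs from Section 2

*Proof of Lemma 2.1.* Each goal says that a certain predicate holds for all pairs of profiles $s,s'$ and all inspection outcomes. For example, $\mathrm{PoA}(\sigma)=1$ says that if $s$ is an NE, then its social cost is at most that of $s'$. In each case, the predicate is a Boolean combination of polynomially many inequalities that are affine in $\sigma$. Their coefficients have polynomial bit length, since $D\Phi(s)$ is an integer when $D$ is the product of the denominators of the $p_i$.

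We first show that schemes of polynomial bit length suffice. Given a successful scheme, record the signs of all these affine forms, of the coordinates of $\sigma$, and of the money budget constraint if there is one. Any scheme with the same signs also succeeds within the budget. Write each strict inequality as $f(\sigma)\ge\zeta$, keep the equations, and maximize $\zeta\in[0,1]$. This linear program has a positive optimum. Its feasible region lies in the non-negative orthant, so the optimum is attained at a vertex. By Cramer's rule, that vertex has polynomial bit length.

We can therefore guess $\sigma$ and then quantify universally over profiles and outcomes. In a CSG, or in a CMG with $O(\log n)$ uncertain components, the remaining predicate can be evaluated in polynomial time.

In a general CMG, $D\Phi(s)$ is a $\#\mathsf P$ function, both before and after inspection. Each inequality tests the sign of an integer combination of such values, so it is a $\mathsf{PP}$ predicate. Since $\mathsf{PP}$ is closed under polynomial-time truth-table reductions [FR96], the whole predicate is in $\mathsf{PP}$. $\square$

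*Proof of Proposition 2.2.* For part 1, identify a profile with its set of repairing agents, and let $S$ be optimal. Give each $i\in S$ slightly more than $C_i$. This fits the budget, because $\sum_{i\in S}C_i\le\mathsf{OPT}$. By monotonicity, every NE has the form $S\cup T$ with $T$ disjoint from $S$.

Let $\Delta=\Phi(S\cup T)-\Phi(S)\ge0$. Each $j\in T$ satisfies
$$C_j\le\Phi(S\cup T)-\Phi\bigl((S\cup T)\setminus\{j\}\bigr)\le\Delta.$$
So the social cost of the NE is at most $\mathsf{OPT}+|T|\Delta-n\Delta\le\mathsf{OPT}$.

For part 2, let an optimal profile use the actions $a_1,a_2,\dots$ with loads $n_1\ge n_2\ge\cdots$. Subsidize only these actions, with $\sigma_{a_j}\le c(a_j)$. In any NE, an agent whose optimal action is $a_j$ pays at most $c(a_j)-\sigma_{a_j}$. So the social cost is at most
$$\sum_j\Bigl(\sigma_{a_j}+n_j\bigl(c(a_j)-\sigma_{a_j}\bigr)\Bigr).$$
Taking $\sigma_{a_j}=\beta c(a_j)$ gives the first bound. Paying in full for the first $K$ actions gives the second, since $n_j\le n/(K+1)$ for $j>K$. $\square$

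## Appendix B: Additional proofs from Section 3

*Proof of Lemma 3.3.* Let $d(a,b)$ be the position of the most significant bit in which $a$ and $b$ differ. For $a<b<c$, we have $d(a,c)=\max\{d(a,b),d(b,c)\}$. Call a sequence $a_0<\dots<a_r$ *rising* if the values $d(a_{i-1},a_i)$ strictly increase, and *falling* if they strictly decrease. By the identity above, both properties pass to subsequences.

Let $f_r(\ell)$ be the largest size of a set of $\ell$-bit numbers with no rising sequence of $r+1$ elements. Then $f_1(\ell)=f_r(0)=1$. For $r\ge2$, split such a set according to its top bit. If the upper part is non-empty, the lower part has no rising sequence of $r$ elements, because any upper element would extend it. Hence
$$f_r(\ell)\le f_{r-1}(\ell-1)+f_r(\ell-1).$$
This gives $f_2(\ell)\le\ell+1$ and $f_3(\ell)\le1+\ell(\ell+1)/2\le\ell^2$ for $\ell\ge2$. So any $\ell^2+1$ numbers contain a rising quadruple. By the reflection $a\mapsto N-1-a$, they also contain a falling quadruple.

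Split the $h$ smallest elements of $A$ into $m$ consecutive blocks of size $\ell^2+1$. From block $i$, take a rising quadruple if $y_i=1$ and a falling one otherwise. Let $Z$ be the union of these quadruples.

To decode a $(t-1)$-set, sort it, and let bit $i$ be $1$ exactly when the elements in positions $4i-3,4i-2,4i-1$ are rising. After any one deletion from $Z$, these positions hold three elements of the $i$-th quadruple. So the decoded string is $y$. $\square$

*Proof of Lemma 3.9.* The set $U$ consists of the ports and one element for each variable, each clause and each occurrence of a literal. The family $\mathcal F$ contains the following sets.

- For each variable and each value $b$: the variable together with those of its occurrences that $b$ makes false.
- For each $x_i$ and each value $b$: the preceding set together with $v_i^{1-b}$.
- For each clause: the clause together with any non-empty subset of its occurrences.

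All these sets have sizes $2$ to $4$.

A partition of $U\setminus Q$ covers each variable once, and so defines an assignment $(x,y)$. The variable sets cover all false occurrences. Each clause is therefore grouped with a true occurrence, and the assignment satisfies $F$. The only set containing $v_i^{x_i}$ belongs to the value $1-x_i$ and is not used. Hence $v_i^{x_i}\in Q$.

Conversely, take a satisfying assignment with $v_i^{x_i}\in Q$ for all $i$. Choose the corresponding variable sets, including the port $v_i^{1-x_i}$ exactly when it is not in $Q$. Group each clause with its true occurrences. These sets partition $U\setminus Q$. $\square$

**Proposition B.1.** *CMG-PoAS with a count budget is $\Sigma_2^p$-complete on monotone games in which every component is known to be broken.*

*Proof.* Membership is Lemma 2.1. Take (1) with $q=0$ and $k,m\ge1$. The game has $2k$ agents with states $a$ and repair cost $1/2$, another $2m$ agents with states $b$ and repair cost $1/(2m+2)$, and one agent with state $e$ and repair cost $1/2$.

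Call $(a,b)$ *refuting* unless $a=(x,\bar x)$ for some $x$ and $\psi(x,y)=1$, where $y$ is the first half of $b$. The system works exactly when one of the following holds:

1. $|a|>k$;
2. $|a|=k$ and $|b|>m$;
3. $|a|=k$, $|b|=m$, $e=1$, and $(a,b)$ is refuting.

This function is monotone, and $\mathsf{OPT}=(k+1)/2$. Set the budget to $k$.

Suppose that $x^\star$ witnesses (1). Give subsidy $1$ to each of the $k$ agents in the support of $(x^\star,\bar x^\star)$. They repair in every NE, so condition 3 never applies. The system works in every NE, since otherwise one more $a$-agent would gain by repairing. Every unsubsidized agent who repairs must be needed for the system to work. So these agents are either a single $a$-agent or exactly $m+1$ of the $b$-agents. Both outcomes are optimal.

Suppose that (1) fails and $\|\sigma\|_0\le k$. Let $J$ be the set of agents with non-positive net cost, so that $|J|\le k$. If $J$ contains fewer than $k$ of the $a$-agents, then no single repair beyond $J$ makes the system work. The profile in which exactly $J$ repairs is then an NE, with social cost at least $n>\mathsf{OPT}$.

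Otherwise, $J$ consists of exactly $k$ of the $a$-agents. Choose $b=(y,\bar y)$ so that $(a,b)$ is refuting, and set $e=1$. Every repairing agent is needed and has net cost below $1$, and every other agent has positive net cost. This profile is an NE with social cost $\mathsf{OPT}+m/(2m+2)>\mathsf{OPT}$. $\square$
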